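\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EQ}{\operatorname{E}_{\mathbb{Q}}}
\newcommand{\nq}[1]{\|#1\|_{\mathbb{Q}}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dir}{\mathrm{DIR}}
\newcommand{\ind}{\mathrm{IND}}
\newcommand{\tot}{\mathrm{TOT}}
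\newcommand{\opn}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}

\begin{document}

\title{\bf Finite-sample inference of average treatment effects under interference on arbitrary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for treatment effects in dense networks rest on central limit theorems. The conditions of these theorems involve the hidden network that carries the interference, so the analyst cannot check them. We construct intervals that need no such conditions. Under the heterogeneous additive treatment effect model, we prove an empirical Bernstein inequality for the Horvitz--Thompson estimators of the direct, indirect, and global effects in a Bernoulli trial, with or without eigenvector adjustment. It holds for every sample size and for every observed and hidden network. In a balanced trial, its only input is a bound on how far the treatments can move one unit's outcome. Its leading term is a Gaussian tail bound with twice the usual variance estimate, and this factor cannot be lowered. Its second term is proportional to the largest degree divided by the sample size, and on regular networks no valid interval can avoid a term of this order. We then extend the inequality to arbitrary potential outcomes, which covers low-order interactions and smooth neighborhood interference. The proofs order the units so that the interference becomes acyclic up to a part of bounded operator norm, and control that part by a change of measure.
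\end{abstract}

\section{Introduction}

Online platforms and field studies routinely assign treatment by independent coin flips to units that influence one another. The analyst then wants a confidence interval for the direct average treatment effect (DATE), the indirect average treatment effect (IATE), or the global average treatment effect (GATE). This is difficult when the network is dense. Once degrees exceed $N^{1/2}$, where $N$ is the number of units, nearly every pair of outcomes can be dependent. Moreover, the recorded network is usually only a superset of the ties along which treatments act.

\citet{lu2024} study this problem under the heterogeneous additive treatment effect (HATE) model \citep{sussman2017,yu2022} with a hidden network. They prove central limit theorems for the Horvitz--Thompson estimators of \citet{hu2022} and for eigenvector-adjusted estimators inspired by \citet{li2022}. They also find that simple sum-of-squares variance estimators, once doubled, are conservative in expectation. This last fact holds on every network. Their coverage guarantees do not. They are asymptotic, and they require a bounded operator norm for the normalized hidden adjacency matrix, Lindeberg conditions, and lower bounds on unknown variance components. A single unit that is the main influence on many others violates the first requirement, and the observed network does not reveal whether such a unit exists.

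Without interference one can avoid asymptotics altogether. Empirical Bernstein inequalities give intervals that are valid at every sample size and whose length follows the estimated variance \citep{maurer2009,howard2021,sandoval2026,freidling2026}. We show that the same is possible under additive interference on an arbitrary network. For example, suppose that outcomes lie in $[0,1]$, the treatment probability is $1/2$, and each unit is an observed neighbor of fewer than $d$ others. Let $\hat\tau_{\tot}$ be the Horvitz--Thompson estimator of the GATE and $\hat V$ its sum-of-squares variance estimator. Then, for all $x,v>0$,
\begin{equation}\label{eq:intro}
\PP\Big(|\hat\tau_{\tot}-\tau_{\tot}|>2\sqrt{xv}+\frac{6dx}{N}\ \text{ and }\ \hat V\le v\Big)\le 2e^{-x}.
\end{equation}
This has the form of the martingale inequality of \citet{freedman1975}, with the observable $2\hat V$ in place of the conditional variance.

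We make four contributions. Firstly, we prove an exponential inequality that implies \eqref{eq:intro} and applies to any fixed linear weighting of the outcomes (Theorem~\ref{thm:main}). It gives finite-sample intervals for the DATE, IATE, and GATE. We also prove a version with larger constants in which $v$ is replaced by $\hat V$ itself, with no tuning parameter and no iterated logarithm (Theorem~\ref{thm:pivot}).

Secondly, we show that both terms in \eqref{eq:intro} are needed. The constant in the first term is the best possible. On every regular network, a term of order $dx/N$ is necessary for any valid interval under any design.

Thirdly, we treat eigenvector adjustment with any number of regressors. The intervals shrink at the rates found by \citet{lu2024} when their conditions hold and the largest degree is comparable to the average. When those conditions fail, the intervals may be longer but still cover.

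Finally, we prove a self-normalized inequality for arbitrary functions of independent treatments (Theorem~\ref{thm:general}). Under interactions of order $\beta$, it holds with the sharp variance factor $\beta+1$. Under smooth neighborhood interference, it gives finite-sample intervals for the indirect effect of \citet{li2022} on a fixed network.

Most earlier work on design-based inference in networks is asymptotic. This includes \citet{aronow2017}, \citet{savje2021}, \citet{leung2022}, and \citet{cortez2023}, and the recent results for dense networks of \citet{park2026a} and \citet{yu2026}. The Chebyshev intervals of \citet{kandiros2024} use an estimated variance, so their guarantee is also asymptotic. The Neyman jackknife of \citet{park2026b} is conservative in finite samples, but in expectation. Existing finite-sample procedures use independent groups \citep{tchetgen2012,rigdon2015}, null hypotheses that determine some of the missing outcomes \citep{athey2018}, or monotone effects \citep{choi2017}. One can also apply worst-case concentration bounds such as that of \citet{janson2004}. These have a length fixed in advance, and Section~\ref{sec:examples} gives an example in which such a length cannot tend to zero although ours does. To our knowledge, no earlier interval for these effects combines finite-sample coverage on every network with a length governed by $\hat V$.

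The probabilistic object behind our results is a sum $\sum_j\epsilon_jf_j(\bs\epsilon)$ in which $f_j$ does not depend on $\epsilon_j$. Its variance is given by a classical isometry \citep{privault2008,bellec2021}. Its tails have been studied for pseudolikelihood estimation \citep{chatterjee2007,dagan2021} and for stable learning algorithms \citep{bousquet2020}. Our inequalities normalize by the observed $\sum_jf_j^2$, have the sharp leading constant, and place no limit on how many of the $f_j$ one coordinate may influence. The proofs combine three known tools: the smallest-last ordering of \citet{matula1983}, the transportation method of \citet{marton1996}, and the discrete Clark formula \citep{privault2008}. \citet{kandiros2024} use a related ordering of an observed graph to build a design. Our ordering depends on the unknown potential outcomes and appears only in the proofs.

Section~\ref{sec:framework} sets up the model and the estimators. Section~\ref{sec:main} gives the inequalities for the HATE model and shows that they are sharp. Section~\ref{sec:ev} treats eigenvector adjustment, and Section~\ref{sec:general} treats non-additive outcomes. Section~\ref{sec:examples} works through two networks, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material.

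\section{Framework and notation}\label{sec:framework}

The treatments $Z_1,\ldots,Z_N$ are independent Bernoulli$(r_1)$ variables with $0<r_1<1$, and $r_0=1-r_1$. We call the trial balanced if $r_1=1/2$. The potential outcomes $Y_i(\bs z)$, $\bs z\in\{0,1\}^N$, are fixed, and we observe $Y_i=Y_i(\bs Z)$. We also observe a directed network with adjacency matrix $\bs E$ and no self-loops. We call $j$ a neighbor of $i$ if $E_{ij}=1$, and we write $\rho_N=N^{-2}\sum_{i,j}E_{ij}$ for the density. Throughout, $Y_i(\bs z)$ depends only on $z_i$ and on the treatments of the neighbors of $i$. The complete graph is allowed, and represents an analyst with no network data.

Under the HATE model, there is a hidden network with $\tilde E_{ij}\le E_{ij}$ such that
\begin{equation}\label{eq:hate}
Y_i=\alpha_i+\theta_iZ_i+\sum_{j=1}^N\tilde E_{ij}\gamma_{ij}Z_j .
\end{equation}
We write this as $\bs Y=\bs\alpha+\bs B\bs Z$, where $B_{ii}=\theta_i$ and $B_{ij}=\tilde E_{ij}\gamma_{ij}$ for $j\ne i$. The DATE, IATE, and GATE are
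\[
\tau_\star=\frac1N\sum_{i,j}A^\star_{ij}B_{ij},\qquad \bs A^{\dir}=\bs I,\quad \bs A^{\ind}=\bs E,\quad \bs A^{\tot}=\bs I+\bs E .
\]
In particular, $\tau_{\tot}$ is the average of $Y_i(\bs 1)-Y_i(\bs 0)$.

\begin{assumption}\label{a:range}
Model \eqref{eq:hate} holds, and $\sum_j|B_{ij}|\le L$ for every $i$, where $L$ is known.
\end{assumption}

The sum $\sum_j|B_{ij}|$ equals $\max_{\bs z}Y_i(\bs z)-\min_{\bs z}Y_i(\bs z)$. Thus $L=1$ is always correct for outcomes in $[0,1]$. Assumption~\ref{a:range} does not restrict the baselines $\alpha_i$. Nor does it restrict the total influence $\sum_i|B_{ij}|$ that a unit exerts on others.

For a nonrandom $N\times N$ matrix $\bs A$, define
\begin{equation}\label{eq:est}
X_j=\Big(\frac{Z_j}{r_1}-\frac{1-Z_j}{r_0}\Big)\sum_{i=1}^NA_{ij}Y_i,\qquad
\hat\tau=\frac1N\sum_{j=1}^NX_j,\qquad \hat V=\frac1{N^2}\sum_{j=1}^NX_j^2 .
\end{equation}
The choice $\bs A=\bs A^\star$ gives the three Horvitz--Thompson estimators studied by \citet{lu2024}. For $\bs A=\bs I$, $\hat V$ is their variance estimator. For $\bs A=\bs E$, it is the simpler form recorded in equation (3) of \citet{yu2026}, who credit it to the same authors. Other choices of $\bs A$ give regression-adjusted estimators.

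Under Assumption~\ref{a:range} we have $\E\hat\tau=N^{-1}\sum_{i,j}A_{ij}B_{ij}$. Hence
\begin{equation}\label{eq:bias}
|\E\hat\tau-\tau_\star|\le L\bias_\star(\bs A),\qquad
\bias_\star(\bs A):=\frac1N\sum_{i=1}^N\ \max_{j:\,j=i\text{ or }E_{ij}=1}|A_{ij}-A^\star_{ij}| .
\end{equation}
This bound is computable, and it is zero when $\bs A=\bs A^\star$.

{\bf Notation.} We write $|\bs a|$ for the Euclidean norm of a vector and $\|f\|_\infty$ for the supremum norm of a function on $\{0,1\}^N$. For a matrix, $\|\cdot\|_{\opn}$ and $\|\cdot\|_{\Fr}$ are the operator and Frobenius norms, and $\|\bs A\|_1=\max_j\sum_i|A_{ij}|$. Thus $\|\bs E\|_1$ is the largest observed in-degree. For $v>0$, put
\[
\hat\sigma_v=\frac{\hat V+v}{2\sqrt v}.
\]
This is at least $\hat V^{1/2}$, with equality when $v=\hat V$.

\section{Finite-sample confidence interval}\label{sec:main}

\subsection{Empirical Bernstein inequality}

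We begin with balanced trials, where the constants are small. Section~\ref{sec:general} covers other treatment probabilities.

\begin{theorem}\label{thm:main}
Let $r_1=1/2$ and let Assumption~\ref{a:range} hold. Put $b=6L\|\bs A\|_1/N$. For every $N$, every observed and hidden network, and every $\bs A$:
\begin{itemize}
\item[(i)] if $b|t|<1$, then
\[
\E\exp\Big\{t(\hat\tau-\E\hat\tau)-\frac{t^2\hat V}{1-b|t|}\Big\}\le1;
\]
\item[(ii)] for all $x,v>0$, we have $\PP\big(|\hat\tau-\E\hat\tau|>2\sqrt x\,\hat\sigma_v+bx\big)\le2e^{-x}$.
\end{itemize}
\end{theorem}

Inequality \eqref{eq:intro} follows because $\hat\sigma_v\le\sqrt v$ when $\hat V\le v$. By Theorem~\ref{thm:main}(ii) and \eqref{eq:bias}, for any $v>0$ fixed before randomization, the interval
\begin{equation}\label{eq:ci}
\hat\tau\pm\Big\{2\sqrt x\,\hat\sigma_v+\frac{6L\|\bs A\|_1x}{N}+L\bias_\star(\bs A)\Big\},\qquad x=\log(2/\delta),
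\end{equation}
covers $\tau_\star$ with probability at least $1-\delta$. For the DATE with $\bs A=\bs I$, it uses no network data.

The number $v$ is a guess of $\hat V$, which may come from outcomes recorded before the experiment. A poor guess lengthens the interval but does not affect its coverage. A guess that is wrong by a factor of two lengthens the first term by about $6\%$. With a correct guess and $\delta=0.05$, that term is $1.39$ times the half-length of the Wald interval based on $2\hat V$, and the ratio tends to one as $\delta\to0$. The second term is small on large networks. For the GATE with $N=10^6$, in-degrees below $200$, and $\delta=0.05$, it is less than $0.0045L$.

\begin{remark}\label{rmk:hw}
The estimation error is a quadratic polynomial in $\bs Z$ with coefficient matrix $\bs A^\top\bs B$. The Hanson--Wright inequality \citep{rudelson2013} therefore gives a tail bound, whose second term is of order $x\|\bs A^\top\bs B\|_{\opn}/N$. This norm is unknown. Take complete groups of size $d$ and $\bs A=\bs A^{\tot}$, and let one member of each group have effect $L$ on the whole group. The norm is then $Ld^{3/2}$. The resulting term exceeds the target rate $(d/N)^{1/2}$ as soon as $d\gg N^{1/2}$. Theorem~\ref{thm:main} replaces it with a term of order $d/N$, which is smaller than the target rate whenever $d=o(N)$.
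\end{remark}

\begin{remark}
The proof uses only that $\bs A^\top\bs Y$ is an affine function of $\bs Z$. It applies unchanged when $\bs A$ and $\bs B$ are rectangular, as in bipartite experiments and Bernoulli cluster randomization. Part (i) also allows a series of experiments to be combined. If its hypotheses hold for each experiment given the past, the running product of the exponentials is a nonnegative supermartingale, even if the network changes between experiments.
\end{remark}

\subsection{A bound without tuning}

For a general martingale, one cannot replace $v$ by the realized variance without paying an iterated logarithm \citep{delapena2004}. For a weighted sum of independent signs one can \citep{efron1969}, since the normalizer is not random. Here $\hat V$ need not concentrate, because it can depend strongly on the treatments of a few influential units. Nevertheless, no iterated logarithm is needed.

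\begin{theorem}\label{thm:pivot}
Under the conditions of Theorem~\ref{thm:main}, for every $x>0$,
\[
\PP\Big(|\hat\tau-\E\hat\tau|>12\sqrt{x\hat V}+\frac{54L\|\bs A\|_1x}{N}\Big)\le10e^{-x}.
\]
\end{theorem}

The additional ingredient is that the norm of an affine function of independent signs cannot spread its mass over many orders of magnitude (Lemma~\ref{lem:scales}). Theorem~\ref{thm:pivot} gives the level $1-\delta$ interval
\begin{equation}\label{eq:ci2}
\hat\tau\pm\Big\{12\sqrt{x\hat V}+\frac{54L\|\bs A\|_1x}{N}+L\bias_\star(\bs A)\Big\},\qquad x=\log(10/\delta).
\end{equation}
We use \eqref{eq:ci2} to state rates, since it needs no knowledge of the order of $\hat V$. In practice \eqref{eq:ci} is much shorter whenever a reasonable $v$ is available.

\subsection{Sharpness}

\begin{proposition}\label{prop:constant}
For each of $\bs A=\bs A^{\dir},\bs A^{\ind},\bs A^{\tot}$, Theorem~\ref{thm:main}(ii) becomes false if $2\sqrt x$ is replaced by $c\sqrt x$ with $c<2$. This remains so if $b$ and the bound $2e^{-x}$ are multiplied by arbitrary constants.
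\end{proposition}

The second term protects against influential units whose effects happen not to show in the realized data. The next result shows that every valid procedure needs this protection.

\begin{proposition}\label{prop:linear}
Suppose that every unit has at least $d\ge1$ observed neighbors. Let $0<\delta\le1/8$ and $k=\lfloor\log_2\{1/(4\delta)\}\rfloor$. Under any design, consider an interval that covers $\tau_{\tot}$ with probability at least $1-\delta$ for all outcomes satisfying Assumption~\ref{a:range}. When all potential outcomes are zero, its length is at least $L\min\{1,kd/N\}$ with probability at least $1/2$. The same holds for $\tau_{\ind}$.
\end{proposition}

On a $d$-regular network with zero outcomes, \eqref{eq:ci2} with $\bs A=\bs A^{\tot}$ has length of order $Ld\log(1/\delta)/N$. After intersection with $[-L,L]$, it matches Proposition~\ref{prop:linear} up to a constant. Letting $L\to\infty$ shows that some prior bound on the effects is also necessary.

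\section{Eigenvector-adjusted intervals for the indirect and global effects}\label{sec:ev}

In a dense network, the unadjusted estimators of the IATE and GATE typically have variance of order $N\rho_N^2$. \citet{lu2024} reduce it by regressing the outcomes on an intercept and a fixed number of leading eigenvectors of $\bs E\bs E^\top$, separately in each treatment arm. We use one regression for both arms, which keeps the estimator in the form \eqref{eq:est}.

Let $\bs H$ be the orthogonal projection onto any nonrandom set of regressors, and let $h=\max_iH_{ii}$ be the largest leverage. Replacing $\bs Y$ by the residuals $(\bs I-\bs H)\bs Y$ amounts to taking
\[
\bs A=(\bs I-\bs H)\bs A^\star .
\]
The intervals \eqref{eq:ci} and \eqref{eq:ci2} are therefore valid for every $\bs H$. It remains to bound their length. Write $\bs\mu=\E\bs Y$.

\begin{proposition}\label{prop:length}
Under the conditions of Theorem~\ref{thm:main}, with $\bs A=(\bs I-\bs H)\bs A^\star$, the expected half-length of \eqref{eq:ci2} is at most
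\[
\sqrt x\,\Big\{\frac{24|\bs A^\top\bs\mu|}{N}+12\|\bs B\|_{\opn}\Big(\rho_N+\frac1N\Big)^{1/2}\Big\}+55Lx\Big(h+\frac1N\Big)\|\bs A^\star\|_1 .
\]
\end{proposition}

To compare with \citet{lu2024}, fix $\delta$ and $L$ and impose their Assumptions 1--3. These make $\|\bs B\|_{\opn}$ and $\max_i|\mu_i|$ bounded and keep $N\rho_N$ away from zero. Their quantity $\Delta_N$ is at least $N^{-1}|\bs E^\top(\bs I-\bs H)\bs\mu|^2$. Suppose also that $\|\bs E\|_1=O(N\rho_N)$ and that there are $K$ regressors with $h=O(K/N)$. The expected length for the IATE and GATE is then
\[
O\big\{(\Delta_N/N+\rho_N)^{1/2}+K\rho_N\big\}.
\]
This equals their rate $(\Delta_N/N+\rho_N)^{1/2}$ for every $K=O(\rho_N^{-1/2})$. The conditions on the hidden network now affect only the length.

\begin{remark}
In the simulations of \citet{lu2024} on an email network, the bias grows with the number of eigenvectors, and coverage eventually falls below the nominal level. The term $L\bias_\star(\bs A)$ accounts for the corresponding bias of our estimator. The number of eigenvectors may also be chosen after seeing the data. Compute the interval at level $1-\delta/J$ for each of $J$ candidates fixed in advance, and report the shortest. By a union bound, its coverage is at least $1-\delta$.
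\end{remark}

\section{Non-additive interference}\label{sec:general}

\subsection{An inequality for arbitrary outcomes}

We now allow any $r_1\in(0,1)$ and drop model \eqref{eq:hate}. Put $s=(r_1r_0)^{1/2}$ and $r_*=\min(r_1,r_0)$. For a function $f$ on $\{0,1\}^N$, let $\partial_kf$ be its value at $z_k=1$ minus its value at $z_k=0$. For a set $T$, let $\partial_T=\prod_{k\in T}\partial_k$ and $D_T=s^{|T|}\partial_T$.

\begin{theorem}\label{thm:general}
Let $X_1,\ldots,X_N$ be arbitrary real functions of $\bs Z$, and put
\[
S=\sum_{j=1}^N\{X_j-\E(X_j\mid\bs Z_{-j})\},\qquad V=\sum_{j=1}^NX_j^2 .
\]
Fix an integer $\beta\ge0$. Suppose that, for every $j$,
\begin{equation}\label{eq:Lambda}
\|X_j\|_\infty+\sum_{T\not\ni j,\ 1\le|T|\le\beta+1}|T|\,\|D_TX_j\|_\infty\le\Lambda,
\end{equation}
and define
\[
b=\frac{7(\beta+1)^{3/2}\Lambda}{s},\qquad
\cR=2\Big\{\sum_{|T|=\beta+1}\Big(\sum_{j\notin T}\|D_TX_j\|_\infty\Big)^2\Big\}^{1/2}.
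\]
\begin{itemize}
\item[(i)] For all $x,v>0$,
\[
\PP\Big[|S|>\sqrt{2x}\Big\{\sqrt{\beta+1}\,\frac{V+v}{2\sqrt v}+\cR\Big\}+bx\Big]\le2e^{-x}.
\]
\item[(ii)] If $\cR=0$ and $b|t|<1$, then $\E\exp[tS-(\beta+1)t^2V/\{2(1-b|t|)\}]\le1$.
\item[(iii)] For $r_1=1/2$, the factor $\sqrt{\beta+1}$ in (i) cannot be lowered, even if $\cR=0$ and $b$ is multiplied by an arbitrary constant.
\end{itemize}
\end{theorem}

Like Assumption~\ref{a:range}, condition \eqref{eq:Lambda} limits the influence that each $X_j$ receives, and not the influence that a treatment exerts. The remainder $\cR$ measures interactions of order above $\beta$. It is zero when each $X_j$ has degree at most $\beta$ in the treatments other than $Z_j$.

Without additivity, the effect of switching one treatment depends on the others. We consider
\[
\tau_\star(\bs Z)=\frac1N\sum_{i,j}A^\star_{ij}\,\partial_jY_i(\bs Z),\qquad \bar\tau_\star=\E\tau_\star(\bs Z).
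\]
Here $\tau_{\dir}(\bs Z)$ is the assignment-conditional effect of \citet{savje2021}, and $\bar\tau_{\dir}$ and $\bar\tau_{\ind}$ are the average direct and indirect effects of \citet{hu2022}. Under \eqref{eq:hate}, both $\tau_\star(\bs Z)$ and $\bar\tau_\star$ equal $\tau_\star$. In general, $\bar\tau_{\tot}$ is the derivative of the expected mean outcome in $r_1$, which need not be the GATE.

\subsection{Low-order interactions}

The following model is that of \citet{cortez2023}, with no restriction on the degrees.

\begin{corollary}\label{cor:low}
Suppose that $Y_i(\bs z)=\sum_{|T|\le\beta}c_{i,T}\prod_{k\in T}z_k$ with $\sum_T|c_{i,T}|\le L$ for every $i$. For all $x,v>0$, with probability at least $1-2e^{-x}$,
\[
|\hat\tau-\tau_\star(\bs Z)|\le\sqrt{2(\beta+1)x}\;\hat\sigma_v+\frac{7\cdot2^\beta(\beta+1)^{3/2}}{s\,r_*}\cdot\frac{L\|\bs A\|_1x}{N}+\beta L\bias_\star(\bs A).
\]
\end{corollary}

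The case $\beta=1$ gives intervals for the DATE, IATE, and GATE under the HATE model with bounded outcomes and any treatment probability. Their leading term is the same as in \eqref{eq:ci}.

\subsection{Smooth neighborhood interference}

\begin{assumption}\label{a:smooth}
All in-degrees and out-degrees of $\bs E$ are at most $d$, where $d\ge1$. For every $i$ and every set $T\not\ni i$ with $0\le|T|\le3$, we have $\|\partial_TY_i\|_\infty\le Ld^{-|T|}$.
\end{assumption}

In the model of \citet{li2022}, $Y_i$ is a bounded function of $z_i$ and of the fraction of treated neighbors, with three bounded derivatives in the fraction. Such outcomes satisfy Assumption~\ref{a:smooth} when the degrees are comparable. The assumption does not require anonymous interference or a model for the network.

\begin{corollary}\label{cor:smooth}
Under Assumption~\ref{a:smooth}, for all $x,v>0$, with probability at least $1-4e^{-x}$,
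\[
|\hat\tau-\bar\tau_\star|\le\sqrt{6x}\;\hat\sigma_v+L\sqrt{\frac{2x}{N}}\Big(\frac{3\|\bs A^\top\|_1}{d}+\frac52\Big)+\frac{160L\|\bs A\|_1x}{s\,r_*N}+3L\bias_\star(\bs A).
\]
If $\bs A=(\bs I-\bs H)\bs E$, then also $\E\hat V\le r_*^{-2}\big(N^{-2}|\bs A^\top\bs\mu|^2+9L^2\rho_N/4\big)$.
\end{corollary}

For the indirect effect with $\bs A=(\bs I-\bs H)\bs E$ and $h=O(1/N)$, the last three terms are $O(N^{-1/2}+d/N)$. If $d=O(N\rho_N)$, $N\rho_N\to\infty$, and $\rho_N\to0$, they are negligible relative to $\rho_N^{1/2}$. Taking $v=\rho_N$ then gives expected length $O(\rho_N^{1/2})$ whenever $|\bs A^\top\bs\mu|^2=O(N^2\rho_N)$. This is the rate that \citet{li2022} obtain asymptotically for low-rank graphons.

\section{Application example}\label{sec:examples}

We return to balanced trials under Assumption~\ref{a:range} and consider two networks from \citet{lu2024}. In both we estimate the GATE and adjust only for the intercept, so $\bs H=\bs 1\bs 1^\top/N$. Below, $C$ is a universal constant and $x=\log(10/\delta)$.

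\subsection{Partial interference}

Let $\bs E$ consist of $J$ complete groups of size $n$. Let $\varsigma^2$ be the variance, with divisor $J$, of the $J$ group averages of $\bs\mu$.

\begin{corollary}\label{cor:partial}
The expected length of \eqref{eq:ci2} is at most
\[
C\big\{(x/J)^{1/2}(n^{1/2}\varsigma+\|\bs B\|_{\opn})+Lx/J\big\}.
\]
\end{corollary}

\citet{lu2024} obtain the cluster-randomization rate $J^{-1/2}$ under a homogeneity assumption that implies $\varsigma=0$. Our interval has this rate whenever $\varsigma=O(n^{-1/2})$ and $\|\bs B\|_{\opn}=O(1)$. It covers whether or not these conditions hold.

\subsection{Local interference in a two-sided marketplace}

Let the units be the $N=n^2$ pairs formed by $n$ buyers and $n$ sellers. Two pairs are neighbors if they share a buyer or a seller. Let $\varsigma^2$ now be the variance of the buyer averages of $\bs\mu$ plus the variance of its seller averages, each with divisor $n$.

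\begin{corollary}\label{cor:market}
The expected length of \eqref{eq:ci2} is at most
\[
C\big\{x^{1/2}\big(\varsigma+n^{-1/2}\|\bs B\|_{\opn}+n^{-1}\max\nolimits_i|\mu_i|\big)+Lx/n\big\}.
\]
\end{corollary}

For homogeneous buyers and sellers, with bounded outcomes and bounded $\|\bs B\|_{\opn}$, the length is $O(N^{-1/4})$. No valid interval of nonrandom length centered at $\hat\tau$ can shrink at all. To see this, take $\bs B=\bs 0$, and let $\alpha_i$ be $1$ for half of the buyers and $-1$ for the rest. Then $\tau_{\tot}=0$ and $\bs A^\top\bs Y=(n-1)\bs\alpha$, so $\hat\tau$ converges in distribution to $\mathcal N(0,4)$.

\section{Conclusion}\label{sec:conclusion}

Under additive interference, the doubled variance estimator controls the tails of the estimation error at every sample size and on every network, up to a correction that the analyst can compute. Valid inference on direct, indirect, and global effects therefore needs no regularity conditions on the hidden network. The same approach extends to low-order and smooth interference.

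Several questions remain. The constants in Theorem~\ref{thm:pivot} and the second-order constant in Theorem~\ref{thm:general} are not optimized, and we do not know whether the constant $12$ in Theorem~\ref{thm:pivot} can be brought close to $2$. Our results for non-additive outcomes concern direct and indirect effects and their sum, and do not cover the GATE. It would also be useful to have versions for complete randomization and for adjustments fitted by nonlinear methods.

\newpage
\appendix
\centerline{\Large\bf SUPPLEMENTARY MATERIAL}
\bigskip

Section~\ref{app:A} fixes notation and proves two lemmas used throughout. Section~\ref{app:B} proves the results of Section~\ref{sec:main}. Sections~\ref{app:C}, \ref{app:D}, and \ref{app:E} prove those of Sections~\ref{sec:ev}, \ref{sec:general}, and \ref{sec:examples}, respectively.

\section{Notation and preliminary results}\label{app:A}

The symbols $\PP$ and $\E$ refer to the Bernoulli design. Let $\QQ$ be any probability measure on $\{0,1\}^N$, and let $\kappa=\EQ\log(d\QQ/d\PP)$ be its relative entropy. For a random array $\bs a$, write $\nq{\bs a}^2=\sum_\nu\EQ a_\nu^2$, with inner product $\langle\cdot,\cdot\rangle$.

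Let $\cF_k=\sigma(Z_1,\ldots,Z_k)$. A random vector is predictable if its $k$th entry is $\cF_{k-1}$-measurable for every $k$. Put $q_k=\QQ(Z_k=1\mid\cF_{k-1})$, and let $\kl(q,r)$ be the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(r)$. We use the chain rule and the variational formula \citep[Chapter 4]{boucheron2013}:
\begin{equation}\label{eq:entropy}
\kappa=\sum_k\EQ\kl(q_k,r_1),\qquad \log\E e^f=\max_{\QQ}(\EQ f-\kappa).
\end{equation}
We also use the Schur test: a matrix whose absolute row and column sums are all at most $u$ has operator norm at most $u$.

\begin{lemma}[Ordering]\label{lem:order}
Let $(w_{jk})$ be a nonnegative $N\times N$ matrix with row sums at most $u$. The indices can be relabeled, in the same way for rows and columns, so that $\sum_{j\le k}w_{jk}\le u$ for every $k$.
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of indices not yet labeled. Since $\sum_{k\in\mathcal J}\sum_{j\in\mathcal J}w_{jk}\le u|\mathcal J|$, some $k\in\mathcal J$ has $\sum_{j\in\mathcal J}w_{jk}\le u$. Give it the label $|\mathcal J|$, remove it from $\mathcal J$, and repeat.
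\end{proof}

Relabeling the units changes neither the design nor the sums that we study.

\begin{lemma}[From entropy to tails]\label{lem:transport}
Let $S$ and $V\ge0$ be functions on $\{0,1\}^N$, and let $c,\cR,b\ge0$. Suppose that, for every $\QQ$,
\begin{equation}\label{eq:transport}
|\EQ S|\le\sqrt{2\kappa}\,\{(c\EQ V)^{1/2}+\cR\}+b\kappa .
\end{equation}
Then, for all $x,v>0$,
\[
\PP\Big[|S|>\sqrt{2x}\Big\{\sqrt c\,\frac{V+v}{2\sqrt v}+\cR\Big\}+bx\Big]\le2e^{-x}.
\]
If $\cR=0$ and $b|t|<1$, then also $\E\exp[tS-ct^2V/\{2(1-b|t|)\}]\le1$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $S$ exceeds the stated threshold, and suppose that $\PP(\Omega)>e^{-x}$. Take $\QQ=\PP(\cdot\mid\Omega)$, so that $\kappa=-\log\PP(\Omega)<x$. Since $(\EQ V+v)/(2\sqrt v)\ge(\EQ V)^{1/2}$, we get
\[
\EQ S>\sqrt{2x}\,\{(c\EQ V)^{1/2}+\cR\}+bx .
\]
This contradicts \eqref{eq:transport}. The same argument applies to $-S$.

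For the second claim, the inequality of arithmetic and geometric means gives
\[
|t|(2\kappa c\EQ V)^{1/2}\le(1-b|t|)\kappa+\frac{ct^2\EQ V}{2(1-b|t|)} .
\]
With \eqref{eq:transport}, this shows that $\EQ[tS-ct^2V/\{2(1-b|t|)\}]\le\kappa$ for every $\QQ$. Now apply the variational formula in \eqref{eq:entropy}.
\end{proof}

\section{Proof for the results in Section~\ref{sec:main}}\label{app:B}

In this section $r_1=1/2$, except in the proof of Proposition~\ref{prop:linear}. Put $\bs\epsilon=2\bs Z-\bs 1$, $\bs M=\bs A^\top\bs B$, and $u=L\|\bs A\|_1$. Then $X_j=\epsilon_jW_j$, where
\begin{equation}\label{eq:W}
\bs W=2\bs A^\top\bs Y=2\bs A^\top\bs\mu+\bs M\bs\epsilon,\qquad \sum_k|M_{jk}|\le\sum_i|A_{ij}|\sum_k|B_{ik}|\le u .
\end{equation}
Define
\[
S=N(\hat\tau-\E\hat\tau)=\bs\epsilon^\top\bs W-\tr\bs M,\qquad V=N^2\hat V=|\bs W|^2 .
\]

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
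By Lemma~\ref{lem:transport} with $c=2$ and $\cR=0$, applied to $S/N$ and $V/N^2$, it suffices to show that every $\QQ$ satisfies
\begin{equation}\label{eq:goal}
|\EQ S|\le2(\kappa\EQ V)^{1/2}+6u\kappa .
\end{equation}

{\bf Step 1.} We split the interference. Order the units by Lemma~\ref{lem:order} with $w_{jk}=|M_{jk}|$. Let $\bs R$ be the upper triangular part of $\bs M$, including the diagonal. Its absolute row and column sums are at most $u$, so $\|\bs R\|_{\opn}\le u$. We have
\[
\bs W=\bs p+\bs R\bs\epsilon,\qquad p_j=2(\bs A^\top\bs\mu)_j+\sum_{k<j}M_{jk}\epsilon_k .
\]
The vector $\bs p$ is predictable. We will use no other property of it.

{\bf Step 2.} We center the signs under $\QQ$. Put $m_k=2q_k-1$ and $\bs\xi=\bs\epsilon-\bs m$. Under $\QQ$, the $\xi_k$ are martingale differences with $\EQ\xi_k^2=1-\EQ m_k^2$. Pinsker's inequality gives $\kl(q_k,1/2)\ge m_k^2/2$, so
\begin{equation}\label{eq:pinsker}
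\nq{\bs m}^2\le2\kappa .
\end{equation}
Let $\Pi$ be the orthogonal projection onto predictable vectors, that is, $(\Pi\bs a)_j=\EQ(a_j\mid\cF_{j-1})$. Since $\bs m$ is predictable and $\langle\bs\xi,\bs p\rangle=0$,
\[
\EQ S=\langle\bs m,\Pi\bs W\rangle+\langle\bs R^\top\bs\xi,\bs m\rangle+\{\langle\bs\xi,\bs R\bs\xi\rangle-\tr\bs M\}.
\]
The term in braces equals $-\sum_jM_{jj}\EQ m_j^2$. Therefore
\begin{equation}\label{eq:step2}
|\EQ S|\le\nq{\bs m}\big(\nq{\Pi\bs W}+\nq{\bs R^\top\bs\xi}+u\nq{\bs m}\big).
\end{equation}

{\bf Step 3.} We bound $\nq{\bs R^\top\bs\xi}$ by the unpredictable part of $\bs W$. The $\xi_k$ are orthogonal, so
\[
\nq{\bs R^\top\bs\xi}^2\le\sum_{j,k}R_{jk}^2=\nq{\bs R\bs\xi}^2+\sum_{j,k}R_{jk}^2\EQ m_k^2\le\nq{\bs R\bs\xi}^2+u^2\nq{\bs m}^2 .
\]
The $j$th entry of $\bs R\bs\xi$ involves only $\xi_k$ with $k\ge j$. Hence $\Pi\bs R\bs\xi=\bs 0$, and
\[
\bs W-\Pi\bs W=\bs R\bs\xi+(\bs R\bs m-\Pi\bs R\bs m).
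\]
The last bracket has norm at most $\nq{\bs R\bs m}\le u\nq{\bs m}$. Combining the two displays gives
\[
\nq{\bs R^\top\bs\xi}\le\nq{\bs W-\Pi\bs W}+2u\nq{\bs m}.
\]
By orthogonality, $\nq{\Pi\bs W}+\nq{\bs W-\Pi\bs W}\le\sqrt2\nq{\bs W}$. Substituting into \eqref{eq:step2} yields
\[
|\EQ S|\le\sqrt2\,\nq{\bs m}\nq{\bs W}+3u\nq{\bs m}^2 .
\]
Now \eqref{eq:goal} follows from \eqref{eq:pinsker}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pivot}}

We use the small-set expansion theorem \citep[Section 9.5]{odonnell2014}. Let $\bs\epsilon$ be uniform on $\{-1,1\}^N$, and obtain $\bs\epsilon'$ by resampling each coordinate independently with probability $1/2$. The theorem states that, for every set $\Omega$,
\begin{equation}\label{eq:sse}
\PP(\bs\epsilon\in\Omega,\ \bs\epsilon'\in\Omega)\le\PP(\bs\epsilon\in\Omega)^{4/3}.
\end{equation}

\begin{lemma}\label{lem:scales}
Let $\bs W$ be any vector-valued affine function of $\bs\epsilon$. For $k\in\mathbb Z$, put $\Omega_k=\{2^{k-1}<|\bs W|\le2^k\}$ and $\pi_k=\PP(\Omega_k)$. Then $\sum_k\min(\pi_k,p)\le7p^{1/9}$ for every $p>0$.
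\end{lemma}

\begin{proof}
Fix $t>0$ and a residue class modulo $3$. Let $\mathcal K$ be the set of $k$ in this class with $\pi_k\le t$. Put $\Omega=\bigcup_{k\in\mathcal K}\Omega_k$ and $\pi=\PP(\Omega)$.

Let $\bs\epsilon^1$ and $\bs\epsilon^2$ be independent and uniform. Swap their coordinates on an independent, uniformly random subset of $\{1,\ldots,N\}$ to obtain $\bs\epsilon^3$ and $\bs\epsilon^4$. Given the subset, the four vectors have the form $(a,c)$, $(a',c')$, $(a',c)$, $(a,c')$, with $a,a',c,c'$ independent and uniform. Let $f$ be the indicator of $\Omega$. Two applications of Jensen's inequality give
\[
\E_{a,a'}\big[\E_cf(a,c)f(a',c)\big]^2\ge\big[\E_c\{\E_af(a,c)\}^2\big]^2\ge\pi^4 .
\]
So all four vectors lie in $\Omega$ with probability at least $\pi^4$.

Because $\bs W$ is affine,
\[
\bs W(\bs\epsilon^1)+\bs W(\bs\epsilon^2)=\bs W(\bs\epsilon^3)+\bs W(\bs\epsilon^4).
\]
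Suppose that all four vectors lie in $\Omega$, and let $k$ be the largest index such that $\Omega_k$ contains one of them. If it contained only one, the identity would give $2^{k-1}<3\cdot2^{k-3}$, which is false. So two of the four lie in the same $\Omega_k$.

Each of the six pairs is either independent or distributed as in \eqref{eq:sse}. Hence
\[
\pi^4\le6\sum_{k\in\mathcal K}\pi_k^{4/3}\le6t^{1/3}\pi .
\]
Summing over the three classes, we obtain $\psi(t):=\sum_{k:\pi_k\le t}\pi_k\le3\cdot6^{1/3}t^{1/9}$. Finally,
\[
\sum_k\min(\pi_k,p)=p\int_p^\infty\frac{\psi(t)}{t^2}\,dt\le\frac98\cdot3\cdot6^{1/3}p^{1/9}\le7p^{1/9}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
Theorem~\ref{thm:main}(ii) implies that, for all $y,w>0$,
\begin{equation}\label{eq:freedman}
\PP\big(|S|>2\sqrt y\,w+6uy,\ |\bs W|\le w\big)\le2e^{-y}.
\end{equation}
Let $\mathcal E=\{|S|>4\sqrt y\,|\bs W|+6uy\}$. On $\Omega_k$ we have $2|\bs W|>2^k$. Taking $w=2^k$ in \eqref{eq:freedman} therefore gives $\PP(\mathcal E\cap\Omega_k)\le\min(\pi_k,2e^{-y})$. Letting $w\downarrow0$ gives $\PP(\mathcal E,\ \bs W=\bs 0)\le2e^{-y}$. By Lemma~\ref{lem:scales},
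\[
\PP(\mathcal E)\le2e^{-y}+7(2e^{-y})^{1/9}\le10e^{-y/9}.
\]
Take $y=9x$ and divide $S$ and $|\bs W|$ by $N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:constant}}

\begin{proof}
Let $\bs E$ consist of $J$ complete groups of size $n$.

For $\bs A=\bs I$, take $n=2$ and $Y_i=Z_{i'}-1/2$, where $i'$ is the partner of $i$. For $\bs A=\bs E$ and $\bs A=\bs I+\bs E$, take any $n\ge2$ and $Y_i=Z_i-1/2$. In each case $L=1$, and each group contributes $\sum_{j\ne k}\epsilon_j\epsilon_k$ to $S$, with the sum taken within the group. This contribution has variance $2n(n-1)$. The expected contribution of a group to $V$ is $n(n-1)$ in the first two cases and $n^2$ in the third. Thus $\lambda=\Var(S)/\E V$ equals $2$, $2$, and $2(1-1/n)$, respectively.

Given $0<c<2$, fix $n$ so that $c^2<2\lambda$. Take $v=\E\hat V$ and let $J\to\infty$. The groups are independent and identically distributed, so $\hat\sigma_v/\sqrt v\to1$ in probability, $b/\sqrt v\to0$, and $(\hat\tau-\E\hat\tau)/\sqrt v$ converges to $\mathcal N(0,\lambda)$. The modified inequality would give $\PP(|\mathcal N(0,\lambda)|>c\sqrt x)\le C'e^{-x}$ for all $x$ and some constant $C'$. The left side is $\exp[-\{1+o(1)\}c^2x/(2\lambda)]$ as $x\to\infty$, a contradiction.
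\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Draw $k$ units uniformly with replacement. A given unit has a neighbor among them with probability at least $1-e^{-kd/N}\ge\frac12\min\{1,kd/N\}$. So there is a set $\mathcal H$ of at most $k$ units such that $n'\ge\frac12\min\{N,kd\}$ units have a neighbor in $\mathcal H$. For each of these units $i$, choose such a neighbor $j(i)$.

For $\bs\omega\in\{0,1\}^{\mathcal H}$, set $Y_i(\bs z)=L(z_{j(i)}-\omega_{j(i)})$ for these $n'$ units and $Y_i(\bs z)=0$ for the others. Assumption~\ref{a:range} holds, and $\tau_{\tot}=\tau_{\ind}=Ln'/N$ for every $\bs\omega$. When $\bs Z_{\mathcal H}=\bs\omega$, all observed outcomes are zero.

Let $\mathcal I_0$ be the interval reported for the data $(\bs Z,\bs 0)$. Validity for the outcomes indexed by $\bs\omega$ shows that the event $\{\bs Z_{\mathcal H}=\bs\omega,\ Ln'/N\notin\mathcal I_0\}$ has probability at most $\delta$. Summing over $\bs\omega$, the interval $\mathcal I_0$ misses $Ln'/N$ with probability at most $2^k\delta\le1/4$. Reversing the sign of the outcomes gives the same bound for $-Ln'/N$. With probability at least $1/2$, the interval contains both points, and its length is at least $2Ln'/N$.
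\end{proof}

\section{Proof of Proposition~\ref{prop:length}}\label{app:C}

\begin{proof}
Since $\bs H$ is positive semidefinite, $|H_{ik}|\le h$ for all $i,k$. Each entry of $\bs H\bs A^\star$ is therefore at most $h\|\bs A^\star\|_1$ in absolute value. It follows that
\[
\bias_\star(\bs A)\le h\|\bs A^\star\|_1,\qquad \|\bs A\|_1\le(1+Nh)\|\bs A^\star\|_1 .
\]
Since $x>1$, the last two terms of \eqref{eq:ci2} sum to at most $55Lx(h+1/N)\|\bs A^\star\|_1$.

By \eqref{eq:W}, $N^2\E\hat V=4|\bs A^\top\bs\mu|^2+\|\bs A^\top\bs B\|_{\Fr}^2$. A projection does not increase the Frobenius norm, so
\[
\|\bs A^\top\bs B\|_{\Fr}^2\le\|\bs B\|_{\opn}^2\|\bs A^\star\|_{\Fr}^2\le\|\bs B\|_{\opn}^2(N^2\rho_N+N).
\]
The result follows from $\E\hat V^{1/2}\le(\E\hat V)^{1/2}$.
\end{proof}

\section{Proof for the results in Section~\ref{sec:general}}\label{app:D}

\subsection{Preliminary results}

Put $\zeta_k=(Z_k-r_1)/s$, $D_k=s\partial_k$, and $\cP_kf=\E(f\mid\cF_k)$. The operator $\cP_k$ always refers to the design, and $\cP_kf$ is defined at every point of $\{0,1\}^N$. We have
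\begin{equation}\label{eq:basic}
f-\E(f\mid\bs Z_{-k})=\zeta_kD_kf,\qquad|\zeta_k|\le1/s,\qquad\|D_kf\|_\infty\le2s\|f\|_\infty\le\|f\|_\infty .
\end{equation}
The function $D_kf$ does not depend on $z_k$, and $D_k$ commutes with $\cP_l$ for $k\le l$. Hence $\cP_kf-\cP_{k-1}f=\zeta_k\cP_{k-1}D_kf$. Summing over $k$ gives the discrete Clark formula: if $f$ is $\cF_l$-measurable and $0\le i\le l$, then
\begin{equation}\label{eq:clark}
f=\cP_if+\sum_{i<k\le l}\zeta_k\,\cP_{k-1}D_kf .
\end{equation}
This identity holds pointwise, so we may use it under $\QQ$. Under $\PP$ its terms are orthogonal. The next lemma bounds the loss of orthogonality under $\QQ$. Put
\[
\eta=\sqrt{2\kappa}/s .
\]

\begin{lemma}[Approximate isometry]\label{lem:isometry}
For $\nu$ in a finite index set, let
\[
f_\nu=a_\nu+\sum_{k>i(\nu)}\Phi_{\nu k}\zeta_k,
\]
where $i(\nu)$ is nonrandom, $a_\nu$ is $\cF_{i(\nu)}$-measurable, and $\Phi_{\nu k}$ is $\cF_{k-1}$-measurable. Set $\Phi_{\nu k}=0$ for $k\le i(\nu)$. If $\|\bs\Phi\|_{\opn}\le u$ at every point, then
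\[
\Big|\nq{\bs f}-\big(\nq{\bs a}^2+\nq{\bs\Phi}^2\big)^{1/2}\Big|\le u\eta .
\]
\end{lemma}

\begin{proof}
Under $\QQ$ and given $\cF_{k-1}$, the variable $\zeta_k$ has mean $m_k=(q_k-r_1)/s$ and standard deviation $\sigma_k=\{q_k(1-q_k)\}^{1/2}/s$. Write $q_k=\sin^2\phi$ and $r_1=\sin^2\phi_0$ with $\phi,\phi_0\in[0,\pi/2]$. Then
\[
s^2\{m_k^2+(\sigma_k-1)^2\}=\sin^2(\phi-\phi_0)\le-2\log\cos(\phi-\phi_0)\le\kl(q_k,r_1).
\]
The last step is Jensen's inequality, since $\cos(\phi-\phi_0)=(q_kr_1)^{1/2}+\{(1-q_k)r_0\}^{1/2}$. By the chain rule,
\begin{equation}\label{eq:eta}
\nq{\bs m}+\nq{\bs\sigma-\bs 1}\le\eta .
\end{equation}

Put $\bs\xi=\bs\zeta-\bs m$. The norms $\nq{\bs f}$ and $\nq{\bs a+\bs\Phi\bs\xi}$ differ by at most $\nq{\bs\Phi\bs m}\le u\nq{\bs m}$. The $\xi_k$ are martingale differences under $\QQ$, so
\[
\nq{\bs a+\bs\Phi\bs\xi}^2=\nq{\bs a}^2+\sum_{\nu,k}\EQ(\Phi_{\nu k}\sigma_k)^2 .
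\]
Each column of $\bs\Phi$ has Euclidean norm at most $u$. By the triangle inequality, replacing every $\sigma_k$ by $1$ changes the square root of the right side by at most $u\nq{\bs\sigma-\bs 1}$. Now use \eqref{eq:eta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
For (i) and (ii), we verify \eqref{eq:transport} with $c=\beta+1$. We expand both $(X_j)$ and $S$ in terms of the same $\beta+1$ arrays of coefficients. Up to small errors, $\EQ V$ bounds the sum of their squared norms, and the sum of their norms controls $\EQ S$.

{\bf Step 1.} We order the units and define the arrays. For $k\ne j$, let $w_{jk}$ be the sum of $\|D_TX_j\|_\infty$ over the sets $T$ with $k\in T$, $j\notin T$, and $|T|\le\beta+1$. Put $w_{jj}=0$. By \eqref{eq:Lambda}, the row sums are at most $\Lambda$. By Lemma~\ref{lem:order}, we may assume that
\begin{equation}\label{eq:load}
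\sum_{j<k}w_{jk}\le\Lambda\qquad\text{for every }k .
\end{equation}

Let $l(T)=\min T$, with $l(\emptyset)=N+1$. For $j<l(T)$, define
\[
F_{j,T}=\cP_{l(T)-1}D_TX_j,\qquad g_{j,T}=\cP_{j-1}D_jD_TX_j .
\]
For every $T$, define
\[
S_T=\sum_{j<l(T)}\zeta_j\,\cP_{l(T)-1}D_jD_TX_j .
\]
Then $F_{j,\emptyset}=X_j$ and $S_\emptyset=S$. By \eqref{eq:basic},
\begin{equation}\label{eq:sup}
|F_{j,T}|\le\|D_TX_j\|_\infty,\qquad|g_{j,T}|\le\|D_TX_j\|_\infty,\qquad|S_T|\le2\sum_{j<l(T)}\|D_TX_j\|_\infty .
\end{equation}
Let $\bs F^{(n)}$, $\bs g^{(n)}$, and $\bs S^{(n)}$ be the arrays of these variables with $|T|=n$.

{\bf Step 2.} We bound the arrays $\bs g^{(n)}$ by $V$. Formula \eqref{eq:clark} gives
\[
F_{j,T}=\cP_{j-1}F_{j,T}+\zeta_jg_{j,T}+\sum_{j<k<l(T)}\zeta_kF_{j,T\cup\{k\}} .
\]
Fix $0\le n\le\beta$. We apply Lemma~\ref{lem:isometry} with rows $\nu=(j,T)$, $|T|=n$, and $i(\nu)=j-1$. Each entry of $\bs g^{(n)}$ and of $\bs F^{(n+1)}$ appears exactly once in $\bs\Phi$.

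By \eqref{eq:sup} and \eqref{eq:Lambda}, each absolute row sum of $\bs\Phi$ is at most $\Lambda$. Column $k$ contains the entries $g_{k,T}$, whose absolute values sum to at most $\Lambda$ by \eqref{eq:Lambda}. It also contains the entries $F_{j,T\cup\{k\}}$ with $j<k$, whose absolute values sum to at most $\Lambda$ by \eqref{eq:load}. Hence $\|\bs\Phi\|_{\opn}\le2\Lambda$, and the lemma gives
\[
\big(\nq{\bs g^{(n)}}^2+\nq{\bs F^{(n+1)}}^2\big)^{1/2}\le\nq{\bs F^{(n)}}+2\Lambda\eta .
\]

Put $\Sigma_n=(\sum_{i<n}\nq{\bs g^{(i)}}^2+\nq{\bs F^{(n)}}^2)^{1/2}$. The last display and the triangle inequality give $\Sigma_{n+1}\le\Sigma_n+2\Lambda\eta$. Also $\Sigma_0=(\EQ V)^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gsum}
\sum_{n=0}^\beta\nq{\bs g^{(n)}}\le\sqrt{\beta+1}\,\Sigma_{\beta+1}\le\{(\beta+1)\EQ V\}^{1/2}+2(\beta+1)^{3/2}\Lambda\eta .
\end{equation}

{\bf Step 3.} We expand $S$. In each summand of $S_T$, the factor multiplying $\zeta_j$ does not depend on $Z_j$. So $\cP_0S_T=0$. For $k<l(T)$, apply $\cP_{k-1}D_k$ to the $j$th summand. The result is zero if $j>k$, is $g_{k,T}$ if $j=k$, and is $\zeta_j\cP_{k-1}D_jD_{T\cup\{k\}}X_j$ if $j<k$. Thus \eqref{eq:clark} gives
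\begin{equation}\label{eq:ST}
S_T=\sum_{k<l(T)}\zeta_k\big(g_{k,T}+S_{T\cup\{k\}}\big).
\end{equation}

Fix $1\le n\le\beta$. We apply Lemma~\ref{lem:isometry} with rows $T$, $|T|=n$, with $\bs a=\bs 0$, and with $\Phi_{Tk}=g_{k,T}+S_{T\cup\{k\}}$ for $k<l(T)$. Write $l=l(T)$. By \eqref{eq:sup}, the absolute sum of row $T$ is at most
\[
\sum_{k<l}\|D_TX_k\|_\infty+2\sum_{j<k<l}\|D_{T\cup\{k\}}X_j\|_\infty\le2\sum_{j<l}w_{jl}\le2\Lambda,
\]
because the sets $T$ and $T\cup\{k\}$ are distinct and all contain $l$. The absolute sum of column $k$ is at most $\Lambda+2\sum_{j<k}w_{jk}\le3\Lambda$. Hence $\|\bs\Phi\|_{\opn}\le3\Lambda$, and
\[
\nq{\bs S^{(n)}}\le\nq{\bs g^{(n)}}+\nq{\bs S^{(n+1)}}+3\Lambda\eta .
\]
By \eqref{eq:sup}, we also have $\nq{\bs S^{(\beta+1)}}\le\cR$.

The case $T=\emptyset$ of \eqref{eq:ST} reads $S=\sum_k\zeta_kG_k$, where $G_k=g_{k,\emptyset}+S_{\{k\}}$. The preceding bounds and \eqref{eq:gsum} give
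\begin{equation}\label{eq:G}
\nq{\bs G}\le\{(\beta+1)\EQ V\}^{1/2}+\cR+\{2(\beta+1)^{3/2}+3\beta\}\Lambda\eta .
\end{equation}

{\bf Step 4.} We apply a martingale bound under the design. The vector $\bs G$ is predictable, and $|G_k|\le3\Lambda$ by \eqref{eq:sup} and \eqref{eq:load}. Under $\PP$, the terms $\zeta_kG_k$ are martingale differences with conditional variances $G_k^2$. They are bounded by $3c_0$, where $c_0=\Lambda/s$. Bernstein's bound on each conditional moment generating function gives
\[
\E\exp\Big\{\pm tS-\frac{t^2|\bs G|^2}{2(1-c_0t)}\Big\}\le1\qquad(t>0,\ c_0t<1).
\]
By the variational formula, $|\EQ S|\le\kappa/t+t\nq{\bs G}^2/\{2(1-c_0t)\}$. Write $1/t=c_0+\lambda$ and minimize over $\lambda>0$. This gives
\[
|\EQ S|\le\sqrt{2\kappa}\,\nq{\bs G}+c_0\kappa .
\]
Now insert \eqref{eq:G} and use $\sqrt{2\kappa}\,\eta=2\kappa/s$. We obtain \eqref{eq:transport} with $c=\beta+1$, and the coefficient of $\kappa$ is
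\[
\{4(\beta+1)^{3/2}+6\beta+1\}\Lambda/s\le7(\beta+1)^{3/2}\Lambda/s=b .
\]
Parts (i) and (ii) follow from Lemma~\ref{lem:transport}.

{\bf Step 5.} We prove (iii). Let $r_1=1/2$, and split the units into groups of size $\beta+1$. Let $X_j$ be the product of the signs $2Z_k-1$ over the group of $j$. Then $\cR=0$, $V=N$, and $\Lambda$ can be taken to depend only on $\beta$. The sum $S$ is $\beta+1$ times a sum of $N/(\beta+1)$ independent signs, so $S/\sqrt N$ converges to $\mathcal N(0,\beta+1)$. Suppose that (i) held with $\sqrt c$ in place of $\sqrt{\beta+1}$. Taking $v=N\to\infty$ would give $\PP\{|\mathcal N(0,\beta+1)|>\sqrt{2cx}\}\le2e^{-x}$ for all $x$. Letting $x\to\infty$ forces $c\ge\beta+1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:low}}

\begin{proof}
For the variables in \eqref{eq:est} and arbitrary outcomes, $\E(X_j\mid\bs Z_{-j})=\sum_iA_{ij}\partial_jY_i$. Also, $\partial_jY_i=0$ unless $j=i$ or $E_{ij}=1$. Hence, with $S$ as in Theorem~\ref{thm:general},
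\begin{equation}\label{eq:genbias}
\big|\hat\tau-\tau_\star(\bs Z)-S/N\big|\le\bias_\star(\bs A)\,\max_i\sum_j\|\partial_jY_i\|_\infty .
\end{equation}
For $j\notin T$, we have
\begin{equation}\label{eq:DX}
\|D_TX_j\|_\infty\le\frac{s^{|T|}}{r_*}\sum_i|A_{ij}|\,\|\partial_TY_i\|_\infty .
\end{equation}

In the low-order model, $\sum_{|T|=n}\|\partial_TY_i\|_\infty\le\binom\beta nL$. So $\cR=0$, and the maximum in \eqref{eq:genbias} is at most $\beta L$. Since $s\le1/2$ and $n2^{-n}\le1$, the left side of \eqref{eq:Lambda} is at most
\[
\frac{L\|\bs A\|_1}{r_*}\Big\{1+\sum_{n=1}^\beta n2^{-n}\binom\beta n\Big\}\le\frac{2^\beta L\|\bs A\|_1}{r_*}.
\]
Apply Theorem~\ref{thm:general}(i) with $N^2v$ in place of $v$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}

\begin{proof}
Put $\bs\Psi=2\bs I+\bs E/d$. Its row and column sums are at most $3$. Assumption~\ref{a:smooth} gives $\|\partial_TY_i\|_\infty\le L\prod_{k\in T}\Psi_{ik}$ for all $T$ with $|T|\le3$, including those that contain $i$. Separating the sets that contain $i$ from the rest, we find
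\[
\sum_{|T|=n}\prod_{k\in T}\Psi_{ik}\le\frac2{(n-1)!}+\frac1{n!},
\]
which equals $3$, $5/2$, and $7/6$ for $n=1,2,3$.

{\bf Step 1.} We apply Theorem~\ref{thm:general} with $\beta=2$. By \eqref{eq:DX}, we may take
\[
\Lambda=\Big(1+\frac32+\frac54+\frac7{16}\Big)\frac{L\|\bs A\|_1}{r_*},\qquad\text{so that}\qquad b\le\frac{160L\|\bs A\|_1}{s\,r_*}.
\]
For $|T|=3$, put $\psi_T=\sum_i\prod_{k\in T}\Psi_{ik}$. The three terms with $i\in T$ are each at most $2d^{-2}$. At most $d$ other terms are nonzero, and each is at most $d^{-3}$. So $\psi_T\le7d^{-2}$, while $\sum_T\psi_T\le7N/6$.

Since $s^3/r_*\le1/2$, \eqref{eq:DX} gives $2\sum_{j\notin T}\|D_TX_j\|_\infty\le L\|\bs A^\top\|_1\psi_T$. Therefore
\[
\cR\le L\|\bs A^\top\|_1\Big(\frac{49N}{6d^2}\Big)^{1/2}\le\frac{3L\|\bs A^\top\|_1\sqrt N}{d}.
\]
The maximum in \eqref{eq:genbias} is at most $3L$. Thus, with probability at least $1-2e^{-x}$, the error $|\hat\tau-\tau_\star(\bs Z)|$ is at most the stated bound without the summand $5/2$.

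{\bf Step 2.} We pass from $\tau_\star(\bs Z)$ to its mean. For every $k$,
\[
N\|\partial_k\tau_\star\|_\infty\le L\sum_i\Psi_{ik}\sum_{j\ne k}\Psi_{ij}\le5L .
\]
Here $i=k$ contributes at most $2L$, and the other units together contribute at most $3L$. The bounded differences inequality \citep[Theorem 6.2]{boucheron2013} gives $|\tau_\star(\bs Z)-\bar\tau_\star|\le\frac52L(2x/N)^{1/2}$ with probability at least $1-2e^{-x}$. A union bound proves the first claim.

{\bf Step 3.} We bound $\E\hat V$. Let $\bs U=\bs A^\top\bs Y$, so that $N^2\hat V\le r_*^{-2}|\bs U|^2$. The Efron--Stein inequality and $\|\bs\Psi\|_{\opn}\le3$ give
\[
\sum_j\Var(U_j)\le s^2\sum_{j,k}\|\partial_kU_j\|_\infty^2\le\frac{L^2}4\sum_{j,k}\Big(\sum_i|A_{ij}|\Psi_{ik}\Big)^2\le\frac{9L^2}4\|\bs A\|_{\Fr}^2 .
\]
For $\bs A=(\bs I-\bs H)\bs E$ we have $\|\bs A\|_{\Fr}^2\le N^2\rho_N$. Adding $|\E\bs U|^2=|\bs A^\top\bs\mu|^2$ completes the proof.
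\end{proof}

\section{Proof for the results in Section~\ref{sec:examples}}\label{app:E}

Both corollaries follow from Proposition~\ref{prop:length} with $h=1/N$.

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
The matrix $\bs A^{\tot}$ is block diagonal, with $n\times n$ blocks of ones. So $\|\bs A^{\tot}\|_1/N=\rho_N+1/N=1/J$. The $j$th entry of $\bs A^\top\bs\mu$ is $n$ times the difference between the average of $\bs\mu$ in the group of $j$ and its overall average. Hence $|\bs A^\top\bs\mu|/N=n\varsigma/\sqrt N=\varsigma(n/J)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:market}]
Let $\bs H_1$ and $\bs H_2$ be the projections that average within buyers and within sellers. Then $\bs A^{\tot}=n\bs H_1+n\bs H_2-\bs I$, and $\|\bs A^{\tot}\|_1/N=\rho_N+1/N\le2/n$. The vectors $\bs H_1(\bs I-\bs H)\bs\mu$ and $\bs H_2(\bs I-\bs H)\bs\mu$ are orthogonal, and their squared norms sum to $N\varsigma^2$. Hence
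\[
|\bs A^\top\bs\mu|/N\le(n\sqrt N\varsigma+|\bs\mu|)/N\le\varsigma+n^{-1}\max\nolimits_i|\mu_i| .\qedhere
\]
\end{proof}

\end{document}
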